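# Minimax rates for logistic classifier chains with arbitrarily many labels, and the price of an unknown ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint mode of a logistic classifier chain is known to be consistently estimable when the number of labels $K$ is small relative to the sample size $n$ and the ordering of labels is given. We ask how much of either requirement belongs to the problem itself. We assume only that the $p$ features and their coefficients are bounded, and determine the minimax subset 0/1 regret, in the worst case over $K$, up to constant factors. For fixed $p$ it is of order

$$\frac1{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{p/2}\ \text{ for a known ordering},\qquad \frac1{\sqrt n}\Big(\frac{\log n}{\log\log\log n}\Big)^{p/2}\ \text{ for an unknown one}.$$

Thus no growth condition on $K$ is needed, and not knowing the ordering costs a factor that is unbounded but grows very slowly. Both rates are attained in polynomial time, without estimating the parameters or the ordering. When $p$ is also unrestricted, the minimax regret is of order $n^{-1/4}$, as for a single label.

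**Keywords:** classifier chains · joint mode estimation · label ordering · minimax rates · polynomial approximation

## 1 Introduction

In multi-label classification one predicts a vector of binary labels $\mathbf y=(y_1,\dots,y_K)'$ from a feature vector $\mathbf x$. Under the subset 0/1 loss, the best prediction is the joint mode $\mathbf y^*(\mathbf x)=\arg\max_{\mathbf y}P(\mathbf y|\mathbf x)$. Classifier chains (Dembczyński et al. 2010; Read et al. 2011) model $P(\mathbf y|\mathbf x)$ by ordering the labels and regressing each on the features and on its predecessors. Logistic regressions give the logistic classifier chain (LCC).

Teisseyre (2016) proved, under regularity conditions, that the maximum likelihood chain finds the joint mode consistently if $K^4\log K/n\to0$ and the true ordering is used. He also showed that a wrong ordering can make the logistic models misspecified, and proposed a procedure for choosing the ordering. Some such requirements may seem unavoidable, since there are about $K^2/2$ parameters and $K!$ orderings.

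In this paper we ask how well the joint mode can be predicted when $K$ is unrestricted, and how much it helps to be told the ordering. We answer both questions with matching upper and lower bounds. The starting point is that $1/P(\mathbf y|\mathbf x)$ is an entire function of $\mathbf x$. For a probable labelling $\mathbf y$, its growth can be bounded without reference to $K$ or to the ordering.

Earlier theory for chains proceeds through the individual classifiers. Liu and Tsang (2015) and Moura et al. (2018) derive generalization bounds that reflect the chosen ordering. Dembczyński et al. (2016) bound the 0/1 regret of a classifier tree by the regrets at its nodes. That only probable labellings matter was exploited for fast inference by Dembczyński et al. (2012).

Bounds free of the output length are known for autoregressive learning (Foster et al. 2024; Hanneke et al. 2026; Li 2026); see Doron-Arad et al. (2026) for logistic generators. They depend on the complexity of the class of generators, which stays fixed when one rule is reused at every step. In an LCC each label has its own parameters, so this complexity grows with $K$. We know of no earlier minimax rate for the LCC model that is uniform in $K$, and of no earlier determination of the cost of an unknown ordering.

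Section 2 introduces the model. Sections 3 and 4 give the rates for known and unknown orderings, and Section 5 describes the procedure attaining them. Section 6 treats an unrestricted number of features. Section 7 concludes, and Section 8 contains the proofs.

## 2 Logistic classifier chain model

Let $\mathbf x$ have an arbitrary distribution on the Euclidean unit ball of $R^p$, and let $\sigma(s)=1/(1+e^{-s})$. Fix $B>0$. We assume that for some permutation $\pi$ and all $k=1,\dots,K$,

$$P(y_{\pi(k)}=1\mid \mathbf x,y_{\pi(1)},\dots,y_{\pi(k-1)})=\sigma\Big(a_k'\mathbf x+c_k+\sum_{j<k}b_{kj}y_{\pi(j)}\Big),\qquad \|a_k\|\le B. \tag{1}$$

The intercepts $c_k$ and the label coefficients $b_{kj}$ are arbitrary. Let $\mathcal C(K,p)$ be the set of these distributions of $(\mathbf x,\mathbf y)$, and let $\mathcal C^{\rm ord}(K,p)$ be the subset with $\pi$ equal to the identity. For each labelling $\mathbf y$,

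$$f_{\mathbf y}(\mathbf x):=P(\mathbf y|\mathbf x)=\prod_{k=1}^K\frac1{1+\exp(u_k'\mathbf x+v_k)}, \tag{2}$$

where $u_k=\pm a_k$ and $v_k\in R$ depend on $\mathbf y$.

A rule $\hat{\mathbf y}$ is built from independent examples $(\mathbf x^{(i)},\mathbf y^{(i)})$, $i=1,\dots,n$. Its regret is its expected excess subset 0/1 loss,

$${\rm Reg}(\hat{\mathbf y},P)=E\big[P(\mathbf y^*(\mathbf x)|\mathbf x)-P(\hat{\mathbf y}(\mathbf x)|\mathbf x)\big],$$

where the expectation is over the examples and a new $\mathbf x$. Put

$$R_n(K,p)=\inf_{\hat{\mathbf y}}\sup_{P\in\mathcal C(K,p)}{\rm Reg}(\hat{\mathbf y},P),$$

and define $R_n^{\rm ord}(K,p)$ in the same way from $\mathcal C^{\rm ord}(K,p)$. If $\hat{\mathbf y}(\mathbf x)$ maximizes an estimate $\hat P(\cdot|\mathbf x)$, then

$${\rm Reg}(\hat{\mathbf y},P)\le2E\max_{\mathbf y}|\hat P(\mathbf y|\mathbf x)-P(\mathbf y|\mathbf x)|. \tag{3}$$

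The bound on $a_k$ is weaker than the eigenvalue condition in Theorem 1 of Teisseyre (2016). Indeed, let $\theta_k$ be the full parameter vector of the $k$-th regression and $H_k$ the negative Hessian of its log-likelihood at $\theta_k$. Then $\theta_k'H_k\theta_k/n\le\sup_s s^2\sigma'(s)\le1$, so $\lambda_{\min}(H_k/n)\ge c>0$ forces $\|\theta_k\|^2\le1/c$. On the other hand, that theorem allows unbounded features and concerns a fixed test point, whereas we average over $\mathbf x$.

Some bound on $a_k$ is necessary. Let $p=1$ and let $x$ be uniform on $2n$ points. With unbounded slopes, $2n$ labels can approximate threshold functions that identify $x$. One further label can then be an arbitrary binary function of $x$. A new point is absent from the sample with probability at least $1/2$, so the minimax regret is at least $1/4$.

## 3 Joint mode estimation with a known ordering

Write

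$$d_n^{\rm ord}=\Big(\frac{\log n}{\log\log n}\Big)^p,\qquad d_n=\Big(\frac{\log n}{\log\log\log n}\Big)^p.$$

In Theorems 1 and 2, the positive constants $c,C,n_0$ depend only on $p$ and $B$.

**Theorem 1.** *Let $n\ge n_0$. Then*

1. *$R_n^{\rm ord}(K,p)\le C\sqrt{d_n^{\rm ord}/n}$ for every $K$;*
2. *$R_n^{\rm ord}(K,p)\ge c\sqrt{d_n^{\rm ord}/n}$ for every $K\ge3n^3$.*

The two parts are proved in Sections 8.1 and 8.2.

The logarithmic factor comes from rare labels. In the lower bound, many labels are too rare for their coefficients to be estimated, yet together they change the probability of the mode by a constant factor. Their total intensity is approximately a mixture of exponentials $\int e^{a'\mathbf x}\nu(da)$. At accuracy $n^{-1/2}$, such mixtures have about $d_n^{\rm ord}$ degrees of freedom.

## 4 The price of an unknown ordering

**Theorem 2.** *Let $n\ge n_0$. Then*

1. *$R_n(K,p)\le C\sqrt{d_n/n}$ for every $K$;*
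2. *$R_n(K,p)\ge c\sqrt{d_n/n}$ for every $K\ge e^{d_n}$.*

The two parts are proved in Sections 8.1 and 8.3. The number $e^{d_n}$ is quasi-polynomial in $n$, and it is $n^{o(1)}$ when $p=1$.

The triple logarithm arises as follows. For a probable labelling, $1/f_{\mathbf y}$ grows at most doubly exponentially in the complex domain. Its Taylor polynomial of degree $m$ therefore has error roughly $(\log m)^{-m}$, which is a power of $1/n$ when $m\asymp\log n/\log\log\log n$. The lower bound shows that a chain can hide which labels come first, so that the data carry essentially no information beyond how often the two leading labellings occur at each $\mathbf x$.

**Corollary 1.** *For fixed $p$ and $B$,*

$$\frac{\sup_KR_n(K,p)}{\sup_KR_n^{\rm ord}(K,p)}\asymp\Big(\frac{\log\log n}{\log\log\log n}\Big)^{p/2}.$$

*Moreover, let $\mathcal X_\epsilon$ be the set of points at which the probability of the mode exceeds that of every other labelling by more than $\epsilon$. A rule that does not use the ordering satisfies, for every $K$ and $n\ge n_0$,*

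$$P[\hat{\mathbf y}(\mathbf x)\ne\mathbf y^*(\mathbf x),\ \mathbf x\in\mathcal X_\epsilon]\le C\epsilon^{-1}\sqrt{d_n/n}.$$

The second statement holds because each error on $\mathcal X_\epsilon$ contributes more than $\epsilon$ to the regret.

## 5 Procedure for estimating the joint mode

The procedure first estimates all probabilities by polynomial regression, and then refines the estimates for the probable labellings. Set

$$\tau=n^{-1/3},\qquad\lambda=1/n,\qquad t=1/\log n,\qquad\bar m=\lceil2\log_2n\rceil,$$

and choose a degree $m$ and a pilot size $N$ as follows.

| Ordering | $m$ | $N$ |
|---|---|---|
| known | $\lceil5\log n/\log\log n\rceil$ | $\lceil\exp(2\sqrt{\log n})\rceil$ |
| unknown | $\lceil3\log n/\log\log\log n\rceil$ | $0$ |

Divide $[-1,1]^p$ into $J=J(p,B)$ equal cubes of half-side at most $1/(20B\sqrt p)$. Denote the new point by $\mathbf x^{(0)}$, and rescale the cube containing it to $[-1,1]^p$. In the new coordinates, (2) holds with $\|u_k\|_1\le1/20$.

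Let $\phi_i\in R^{\bar d}$ and $\psi_i\in R^d$ list the monomials of $\mathbf x^{(i)}$ of total degree at most $\bar m$ and $m$, respectively. For large $n$, $\psi_i$ is a subvector of $\phi_i$. Put $A(S)=\lambda I+\sum_{i\in S}\phi_i\phi_i'$.

**Algorithm 1.**

1. Let $S$ consist of the indices $0\le i\le n$ with $\mathbf x^{(i)}$ in the cube. Delete simultaneously all $i$ with $\phi_i'A(S)^{-1}\phi_i>\tau$, and repeat until there are none. If $0$ is deleted, set $\hat P\equiv0$ and go to step 5.

2. Let $S_0$ be the first $N$ elements of $S\setminus\{0\}$, and let $S_1$ be the remaining ones. Compute
$$\tilde f_{\mathbf y}=\phi_0'A(S_1)^{-1}\sum_{i\in S_1}\phi_i\,\mathbf I[\mathbf y^{(i)}=\mathbf y].$$
If $\tilde f_{\mathbf y}<t$, set $\hat P(\mathbf y|\mathbf x^{(0)})=\max(\tilde f_{\mathbf y},0)$. For every other $\mathbf y$, perform steps 3 and 4.

3. Cut the sequence $1,\dots,K$ after each position at which some $\mathbf y^{(i)}$, $i\in S_0$, first differs from $\mathbf y$. This gives at most $N+1$ blocks. Let $\xi_{ib}$ indicate that $\mathbf y^{(i)}$ agrees with $\mathbf y$ on the first $b$ blocks, with $\xi_{i0}=1$.

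4. Compute
$$\hat g_b=\psi_0'\Big(\lambda I+\sum_{i\in S_1}\xi_{ib}\psi_i\psi_i'\Big)^{-1}\sum_{i\in S_1}\xi_{i,b-1}\psi_i,\qquad\hat f_{\mathbf y}=\frac1{\max(1,\prod_b\hat g_b)},$$
and set $\hat P(\mathbf y|\mathbf x^{(0)})=\hat f_{\mathbf y}$.

5. Return an observed labelling that maximizes $\hat P(\cdot|\mathbf x^{(0)})$.

Unobserved labellings receive the estimate zero, so for fixed $p$ and $B$ the number of operations is polynomial in $n$ and $K$. When $N=0$ there is one block, and labellings are only compared for equality. The ordering is then never used.

Step 4 estimates reciprocal probabilities by least squares, as in the density ratio method of Kanamori et al. (2009), and multiplies them in the manner of Kaplan and Meier (1958). Step 1 adapts the outlier removal of Dunagan and Vempala (2004). Treating the new point symmetrically with the sample follows Forster and Warmuth (2002).

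## 6 Unrestricted number of features

Theorems 1 and 2 are uninformative when $p$ is large. The dependence on $K$ and $p$ can be removed simultaneously, at the cost of a slower rate.

**Theorem 3.** *There are $c,C>0$, depending only on $B$, such that*

1. *$R_n(K,p)\le Cn^{-1/4}$ for all $n,K,p$;*
2. *$R_n^{\rm ord}(K,p)\ge cn^{-1/4}$ for all $n$, $K\ge1$ and $p\ge\sqrt n$.*

The proof is in Section 8.4. Thus, for $p\ge\sqrt n$, a chain of any length and unknown ordering has the same minimax rate as one logistic regression. The upper bound uses least squares over all chains, and we make no claim about its computational cost.

## 7 Conclusions

With bounded features and slopes, predicting the joint mode requires neither a restriction on the number of labels nor knowledge of their ordering. We have found the worst-case rates with and without this knowledge. For every fixed $p$ they differ.

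The results describe what is statistically possible, and say nothing about the maximum likelihood chain itself. The threshold $n_0$ is very large, and we have not evaluated Algorithm 1 empirically. The exact rates for $K$ below the thresholds in Theorems 1 and 2 remain open.

## 8 Proofs

Except in Section 8.4, $n$ is sufficiently large, and all constants and $o(1)$ terms depend only on $p$ and $B$. In particular, they are uniform in $K$ and in the distribution. For the lower bounds we may and do assume $B\le1$. Lemmas 1–5 are in Section 8.5.

### 8.1 Proof of the upper bounds in Theorems 1 and 2

The dimension $d$ has order $d_n^{\rm ord}$ or $d_n$, according to the case. By (3), it suffices to prove

$$E\max_{\mathbf y}|\hat P(\mathbf y|\mathbf x^{(0)})-P(\mathbf y|\mathbf x^{(0)})|\le C\sqrt{d/n}. \tag{4}$$

**The design.** Imagine running step 1 in all $J$ cubes. This operation is symmetric in the $n+1$ points. Since $\det(I-M)\le e^{-{\rm tr}M}$ for $0\preceq M\preceq I$, a round deleting $k$ points multiplies $\det A(S)$ by at most $e^{-k\tau}$. The determinant always lies between $\lambda^{\bar d}$ and $(\lambda+n+1)^{\bar d}$. Hence at most $n^{1/3+o(1)}$ points are deleted, and exchangeability gives

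$$P(0\notin S)\le n^{-2/3+o(1)}. \tag{5}$$

Suppose $0\in S$. The formula $\phi'A^{-1}\phi=\sup_\beta(\beta'\phi)^2/\beta'A\beta$, applied to the constant polynomial, gives $|S|\ge1/\tau-\lambda>N+1$. Also

$$A(S_1)\succeq(1-(N+1)\tau)A(S)\succeq A(S)/2.$$

Let $A_1=\lambda I+\sum_{i\in S_1}\psi_i\psi_i'$, and put

$$\zeta_i=A_1^{-1/2}\psi_i,\qquad h=\|\zeta_0\|^2,\qquad\bar h=\phi_0'A(S_1)^{-1}\phi_0.$$

The same variational formula shows that

$$\|\zeta_i\|^2\le\phi_i'A(S_1)^{-1}\phi_i\le2\tau\quad(i\in S),\qquad h\ge1/(n+1). \tag{6}$$

In each cube $\sum_{i\in S}\phi_i'A(S)^{-1}\phi_i\le\bar d$, and the analogous sum for $\psi$ is at most $d$. Exchangeability now yields

$$E(\bar h\,\mathbf I[0\in S])\le2J\bar d/n,\qquad E(h\,\mathbf I[0\in S])\le2Jd/n. \tag{7}$$

Until the last step we condition on all the features and assume $0\in S$. Sums over $i$ run over $S_1$. Write $q_{\mathbf y}=f_{\mathbf y}(\mathbf x^{(0)})$. Call $\mathbf y$ *light* if $q_{\mathbf y}\le3t/2$ and *heavy* if $q_{\mathbf y}\ge t/2$. A labelling may be both.

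**The first estimate.** Put $\alpha_i=\phi_0'A(S_1)^{-1}\phi_i$, so that $\sum_i\alpha_i^2\le\bar h$ and $\alpha_i^2\le2\tau\bar h$. By Lemma 1(c),(d), we have $f_{\mathbf y}(\mathbf x^{(i)})=\phi_i'\beta+e_i$ with $\|\beta\|\le1$ and $|e_i|\le n^{-2}$. Therefore

$$|E\tilde f_{\mathbf y}-q_{\mathbf y}|=\Big|-\lambda\phi_0'A(S_1)^{-1}\beta+\sum_i\alpha_ie_i-e_0\Big|\le\sqrt{\lambda\bar h}+\frac{\sqrt{n\bar h}+1}{n^2}\le n^{-1/2}.$$

Let $U_{\mathbf y}=\tilde f_{\mathbf y}-E\tilde f_{\mathbf y}$. Since $\sum_{\mathbf y}f_{\mathbf y}=1$, we have $\sum_{\mathbf y}EU_{\mathbf y}^2\le\bar h$, and so

$$P\big(\max_{\mathbf y}|\tilde f_{\mathbf y}-q_{\mathbf y}|>t/2\big)\le16\bar h/t^2. \tag{8}$$

Outside this event, the algorithm uses $\tilde f_{\mathbf y}$ only for light labellings and $\hat f_{\mathbf y}$ only for heavy ones.

By independence,

$$EU_{\mathbf y}^4\le3\Big(\sum_i\alpha_i^2f_{\mathbf y}(\mathbf x^{(i)})\Big)^2+\sum_i\alpha_i^4f_{\mathbf y}(\mathbf x^{(i)}).$$

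For light $\mathbf y$, Lemma 1(a) gives $f_{\mathbf y}\le(3t/2)^{7/8}\le\sqrt t$ on the cube. The sum of the fourth moments over light labellings is thus at most $(3\sqrt t+2\tau)\bar h^2$. Consequently,

$$E\max_{\mathbf y\ \rm light}|\tilde f_{\mathbf y}-q_{\mathbf y}|\le n^{-1/2}+2t^{1/8}\sqrt{\bar h}. \tag{9}$$

**Approximation on the blocks.** Fix a heavy $\mathbf y$, and write $q=q_{\mathbf y}$ and $L=-\log q\le\log(2\log n)$. We use the notation $g_I$ and $w(I)$ of Lemma 1, and write $g_b$ for $g_I$ when $I$ is the $b$-th block. We claim that, with probability at least $1-n^{-2}$ over the pilot labels, there are vectors $\beta_b$ such that

$$|g_b(\mathbf x^{(i)})-\psi_i'\beta_b|\le n^{-2}\quad(i\in S),\qquad\|\beta_b\|\le n^{o(1)}. \tag{10}$$

Take $\beta_b$ to be the Taylor coefficients of $g_b$. The norm bound follows from Lemma 1(b),(d).

For an unknown ordering there is one block. With $r=\log m$, the same lemma bounds the error by $\exp(Lm^{1/10})(\log m)^{-m}=n^{-3+o(1)}$.

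For a known ordering, put $r=\sqrt{\log n}$ and $\varepsilon=e^{-r}$. Represent the positions $1,\dots,K$ by consecutive subintervals of $[0,L]$, of lengths $w(\{k\})$. For each interval $[j\varepsilon/2,(j+1)\varepsilon/2]\subset[0,L]$ with integer $j$, let $I_j$ be the set of positions overlapping it in positive length. Then $w(I_j)\ge\varepsilon/2$, and every run $I$ of consecutive positions with $w(I)>\varepsilon$ contains some $I_j$.

By Lemma 1(a), a pilot labelling first differs from $\mathbf y$ inside $I_j$ with probability at least

$$q^{9/8}(1-e^{-7\varepsilon/16})\ge q^{9/8}\varepsilon/4.$$

So every $I_j$ contains such a first difference, except with probability at most $(2L/\varepsilon)\exp(-Nq^{9/8}\varepsilon/4)\le n^{-2}$. When this happens, each block with its last position removed has $w\le\varepsilon$. Lemma 1(b),(d) then bounds the error by

$$\exp(\varepsilon e^{r/10}+L+r/10)\,r^{-m}\le n^{-5/2+o(1)}.$$

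This proves the claim. We now also condition on pilot labels for which (10) holds.

**Linearization.** Define

$$\hat\Gamma_b=\lambda A_1^{-1}+\sum_i\xi_{ib}\zeta_i\zeta_i',\qquad\Gamma_b=E\hat\Gamma_b,$$

$$\eta_{ib}=\xi_{i,b-1}-\xi_{ib}\,g_b(\mathbf x^{(i)}),\qquad Z_b=\sum_i\eta_{ib}\zeta_i.$$

The sequences $(\eta_{ib})_b$ are independent over $i$. Each is a martingale difference sequence, with

$$E\eta_{ib}^2=P(\xi_{i,b-1}=1)\,(g_b(\mathbf x^{(i)})-1). \tag{11}$$

In particular, $E\|Z_b\|^2\le dq^{-9/8}=n^{o(1)}$.

Put $G_b=\prod_{j\le b}g_j(\mathbf x^{(0)})$, $G_0=1$ and $\rho=q^{-1/8}$. Lemma 1(a) and the identity $\lambda A_1^{-1}+\sum_i\zeta_i\zeta_i'=I$ give

$$\frac1{\rho G_b}\le P(\xi_{ib}=1)\le\frac\rho{G_b},\qquad\|\Gamma_b^{-1}\|\le\rho G_b\le n^{o(1)}. \tag{12}$$

Each entry of $\hat\Gamma_b-\Gamma_b$ is a sum of independent centered variables whose squared ranges sum to at most $2\tau$. By Hoeffding's inequality, its absolute value exceeds $n^{-1/8}/d$ with probability at most $2\exp(-n^{1/12}/d^2)$. Hence the event

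$$\mathcal E=\{\|\hat\Gamma_b-\Gamma_b\|\le n^{-1/8}\text{ for all }b\}$$

has probability at least $1-n^{-2}$. On $\mathcal E$ we have $\|\hat\Gamma_b^{-1}-\Gamma_b^{-1}\|\le n^{-1/8+o(1)}$.

The definition of $\hat g_b$ gives $\hat g_b-\psi_0'\beta_b=\zeta_0'\hat\Gamma_b^{-1}(Z_b+r_b)$, where

$$r_b=\sum_i\xi_{ib}\big(g_b(\mathbf x^{(i)})-\psi_i'\beta_b\big)\zeta_i-\lambda A_1^{-1/2}\beta_b.$$

By (10), $\|r_b\|\le n^{-1/2+o(1)}$. Set

$$\delta_b=\frac{\hat g_b}{g_b(\mathbf x^{(0)})}-1,\qquad W_b=\frac{\zeta_0'\Gamma_b^{-1}Z_b}{g_b(\mathbf x^{(0)})},\qquad W_{\mathbf y}=\sum_bW_b.$$

On $\mathcal E$ it follows that

$$|\delta_b-W_b|\le\sqrt h\,n^{-1/8+o(1)}(1+\|Z_b\|),\qquad|\delta_b|\le\sqrt h\,n^{o(1)}(1+\|Z_b\|).$$

Furthermore, we always have

$$|\hat f_{\mathbf y}-q|\le q\Big|\sum_b\delta_b\Big|+C\Big(\sum_b|\delta_b|\Big)^2.$$

If $\sum_b|\delta_b|\le1/2$, this follows by expanding $q/\prod_b(1+\delta_b)$. Otherwise it holds because the left side is at most $1$.

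There are $n^{o(1)}$ blocks, and $1/(n+1)\le h\le2n^{-1/3}$. We conclude that

$$|\hat f_{\mathbf y}-q|\le q|W_{\mathbf y}|+V_{\mathbf y},\qquad V_{\mathbf y}\ge0,\quad EV_{\mathbf y}\le n^{-1/9}\sqrt h. \tag{13}$$

Here $V_{\mathbf y}$ absorbs the complement of $\mathcal E$. It also absorbs the pilot samples for which (10) fails, on which we put $W_{\mathbf y}=0$.

**The leading term.** Write $W_{\mathbf y}=\sum_i\sum_b\alpha_{ib}\eta_{ib}$, with $\alpha_{ib}=\zeta_0'\Gamma_b^{-1}\zeta_i/g_b(\mathbf x^{(0)})$. By (12),

$$\sum_i\alpha_{ib}^2\le h\rho^2G_{b-1}^2.$$

Lemma 1(a) and the mean value theorem give

$$g_b(\mathbf x^{(i)})-1\le g_b(\mathbf x^{(0)})^{9/8}-1\le2\rho\,(g_b(\mathbf x^{(0)})-1).$$

With (11) and (12), the resulting variance bound telescopes:

$$EW_{\mathbf y}^2\le2h\rho^4\sum_b(G_b-G_{b-1})\le2hq^{-3/2}.$$

By (6) and (12), each independent summand $\sum_b\alpha_{ib}\eta_{ib}$ is bounded in absolute value by $\sqrt{h\tau}\,n^{o(1)}\le\sqrt h$. Thus

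$$EW_{\mathbf y}^4\le3(EW_{\mathbf y}^2)^2+hEW_{\mathbf y}^2\le14h^2q^{-3}.$$

Average over the pilot labels. Since $\sum_{\mathbf y}q_{\mathbf y}=1$, we get $\sum_{\mathbf y\ \rm heavy}E(q_{\mathbf y}W_{\mathbf y})^4\le14h^2$. There are at most $2\log n$ heavy labellings, so (13) yields

$$E\max_{\mathbf y\ \rm heavy}|\hat f_{\mathbf y}-q_{\mathbf y}|\le3\sqrt h. \tag{14}$$

**Conclusion.** Add (8), (9) and (14), and average over the features using (5) and (7). The left side of (4) is at most

$$n^{-2/3+o(1)}+n^{-1/2}+Ct^{1/8}\sqrt{\bar d/n}+C\sqrt{d/n}.$$

Since $\bar d/d\le C(\log\log n)^p$ and $t=1/\log n$, the last term dominates. ∎

### 8.2 Proof of the lower bound in Theorem 1

Our feature distributions will have finite support. The regret of a fixed rule is then continuous in the conditional probabilities, so we may use limits of chains. Letting label coefficients and intercepts diverge, we can:

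- make a label a linear threshold function of earlier labels;
- force a label to be zero unless specified earlier labels have specified values.

Unused labels are set to zero.

Apply Lemma 3 to $\chi(s)=e^s$, with $r=m=\lfloor\log n/(30\log\log n)\rfloor$. Its hypotheses hold because $1/j!\le e^mm^{-j}$ for all $j$, and $1/j!\ge m^{-m}$ for $j\le m$. We obtain slopes $a_1,\dots,a_M$, points $\mathbf x_1,\dots,\mathbf x_D$ with $D\asymp d_n^{\rm ord}$, and vectors $\gamma^\omega$, $\omega\in\{-1,1\}^D$, with $\|\gamma^\omega\|_1\le n^{1/8}$. Let $\mathbf x$ be uniform on these points, and put $\delta=c_0\sqrt{D/n}$ for a small constant $c_0$.

**The chains.** Let $T=n^3$. The first label $y_1$ is a fair coin. It is followed by two groups of $T$ labels, numbered $0$ and $1$. Group $y_1$ is active, and the other group is zero.

Each label in a group has a fixed type in $\{0,\dots,M\}$. A label of type $0$ is always zero. An active label of type $l\ge1$ equals one with probability $\sigma(a_l'\mathbf x-\log(10T))\le1/T$, independently of the others.

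Given $\omega$, put a prior on these chains by drawing the types independently. Type $l\ge1$ has probability

$$\nu_0(l)=\frac1{2M}\ \text{ in group }0,\qquad\nu_\omega(l)=\frac1{2M}+\delta\gamma_l^\omega\ \text{ in group }1.$$

The remaining mass goes to type $0$. These are valid probabilities, since $\delta\|\gamma^\omega\|_1\le n^{-3/8+o(1)}$ and $M=n^{o(1)}$.

**Averaging over the types.** Let $\bar P_\omega$ be the prior mean of the law of one observation. We compare the prior mixture of $n+1$ observations with $\bar P_\omega^{\otimes(n+1)}$, under which the types are redrawn for every observation.

Condition on all features and all first labels. Under both laws, the $2T$ remaining columns of the label matrix are independent, and corresponding entries have equal means. The probability that a column equals a given unit vector differs from the mean of that entry by at most $n/T^2$. The probability of two or more ones in a column is at most $(n+1)^2/T^2$. Hence the total variation distance between the two laws is $O(n^2/T)=O(1/n)$.

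Regard the last observation as the test example. The prior mean accuracy of any rule is then within $O(1/n)$ of its accuracy under $\bar P_\omega$. By convexity of the maximum, the prior mean of the optimal accuracy is at least the optimal accuracy under $\bar P_\omega$. It therefore suffices to bound the regret from below for the family $\bar P_\omega$.

**Testing.** Under $\bar P_\omega$, given $\mathbf x$ and $y_1$, the active labels are independent. They have mean $F_0(\mathbf x)/T$ in group $0$ and $F_\omega(\mathbf x)/T$ in group $1$, where

$$F_\omega(\mathbf x)=\frac1{10}\sum_{l\ge1}\nu_\omega(l)e^{a_l'\mathbf x}+O(1/T),$$

and likewise for $F_0$. Since $0\le a_l'\mathbf x_j\le1$, Lemma 3 gives

$$\tfrac1{21}\le F_0(\mathbf x_j)\le\tfrac17,\qquad F_\omega(\mathbf x_j)=F_0(\mathbf x_j)+\delta\omega_j/10+O(1/T).$$

The labellings $\mathbf y^{+1}=(0,0,\dots,0)'$ and $\mathbf y^{-1}=(1,0,\dots,0)'$ have probabilities $\frac12e^{-F_0}+O(1/T)$ and $\frac12e^{-F_\omega}+O(1/T)$. Both exceed $0.4$. Thus $\mathbf y^{\omega_j}$ is the mode at $\mathbf x_j$, with margin at least $\delta/30$.

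The Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. If $\omega$ and $\omega'$ differ in one coordinate, it follows that

$$KL(\bar P_\omega,\bar P_{\omega'})\le C(\delta^2/D+T^{-2})\le\frac1{2n}$$

for small $c_0$. Lemma 2 gives $R_n^{\rm ord}(K,p)\ge\delta/120-O(1/n)$ whenever $K\ge2T+1$. ∎

### 8.3 Proof of the lower bound in Theorem 2

Let $m=\lfloor\log n/(30\log\log\log n)\rfloor$, $M=(3m+1)^p$ and $s=\log(20M)$. By Lemma 4, Lemma 3 applies to $\chi=\sigma(\cdot-s)$ with $r=s/2$. We obtain slopes $a_l$, points $\mathbf x_1,\dots,\mathbf x_D$ in the grid $\mathcal G$ with $D\asymp d_n$, and vectors with $\|\gamma^\omega\|_1\le r^{3m}\le n^{1/8}$.

Again let $\mathbf x$ be uniform on these points, and put $\delta=c_0\sqrt{D/n}$. Define

$$F_\omega(\mathbf x)=\sum_{l=1}^M\log\big(1+\exp(a_l'\mathbf x-s+\delta\gamma_l^\omega)\big),$$

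and let $F_0$ be the same sum with $\gamma^\omega$ replaced by zero. Then $1/21\le F_0(\mathbf x_j)\le1/7$, and Taylor's formula gives

$$F_\omega(\mathbf x_j)=F_0(\mathbf x_j)+\delta\omega_j+O(\delta^2n^{1/4}). \tag{15}$$

An *$\omega$-trial* generates $M$ labels in turn. As long as all earlier ones are zero, the $l$-th equals one with probability $\sigma(a_l'\mathbf x-s+\delta\gamma_l^\omega)$. After the first one, the rest are zero. The outcome is the zero vector with probability $e^{-F_\omega(\mathbf x)}$, and a unit vector otherwise. Let $Q_\omega(l|\mathbf x)$ be the law of the position of the one, given that the outcome is nonzero.

**The chains.** All hypotheses use the same set of labels. It includes one block of $M$ labels for each element of $\{-1,1\}^D$. Under $P_\omega$, the labels are generated in the following order.

1. The label $y_1$ is a fair coin.
2. A reference block of $M$ labels is zero if $y_1=1$. If $y_1=0$, its labels are independent with means $\sigma(a_l'\mathbf x-s)$.
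3. Block $\omega$ is zero if $y_1=0$, and is an $\omega$-trial if $y_1=1$.
4. A flag indicates whether block $\omega$ is nonzero. If the flag is zero, all later labels are zero. The remaining steps describe the case where it is one.
5. For each coordinate $x_\nu$ of $\mathbf x$, generate $\lceil\log^4n\rceil$ independent labels with mean $\sigma(Bx_\nu)$. Threshold labels compare their average with the midpoints between consecutive values of $\sigma(Bx_\nu)$ on the grid. Conjunctions of these comparisons give labels $\mathbf I[\hat{\mathbf x}=\mathbf g]$, $\mathbf g\in\mathcal G$, which encode an estimate $\hat{\mathbf x}$ of $\mathbf x$.
6. Independently for each $\omega'\ne\omega$, block $\omega'$ is a unit vector with law $Q_{\omega'}(\cdot|\hat{\mathbf x})$.

Step 6 can be carried out by a chain with zero slopes. Provided no earlier label of the block equals one, its $l$-th label must have mean

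$$Q_{\omega'}(l|\hat{\mathbf x})\Big/\sum_{k\ge l}Q_{\omega'}(k|\hat{\mathbf x}).$$

For $l<M$, the logit of this number is a linear combination of the labels $\mathbf I[\hat{\mathbf x}=\mathbf g]$. For $l=M$, the label is a threshold function. Thus $P_\omega$ is a limit of chains. It uses at most $2^D(\log n)^C\le e^{d_n}$ labels, because $D\le(m+1)^p\le d_n$.

**The ordering is hidden.** The possible means in step 5 are separated by at least $c/m$. Hoeffding's inequality gives $P(\hat{\mathbf x}\ne\mathbf x\mid\mathbf x,\ \text{flag}=1)\le n^{-2}$. Let $\bar P_\omega$ be the law obtained by using $\mathbf x$ instead of $\hat{\mathbf x}$ in step 6. The regrets of any rule under $P_\omega$ and $\bar P_\omega$ differ by $O(1/n)$.

Under $\bar P_\omega$, given $\mathbf x$ and that the flag is one, all $2^D$ blocks are independent with laws $Q_{\omega'}(\cdot|\mathbf x)$. This includes block $\omega$ itself. They are also independent of the labels in step 5. Hence this conditional law does not depend on $\omega$.

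The only dependence of $\bar P_\omega$ on $\omega$ is therefore through the probability $e^{-F_\omega(\mathbf x)}$ that the flag is zero, given $\mathbf x$ and $y_1=1$. This probability lies in $[0.8,0.96]$. For $\omega,\omega'$ differing in one coordinate, (15) gives

$$KL(\bar P_\omega,\bar P_{\omega'})\le C(\delta^2/D+\delta^4n^{1/2})\le\frac1{2n}$$

for small $c_0$.

The labellings $\mathbf y^{+1}$ and $\mathbf y^{-1}$ of Section 8.2 have probabilities $\frac12e^{-F_0}$ and $\frac12e^{-F_\omega}$, both at least $0.4$. By (15), $\mathbf y^{\omega_j}$ is the mode at $\mathbf x_j$, with margin at least $\delta/3$. Lemma 2 gives $R_n(K,p)\ge\delta/12-O(1/n)$. ∎

### 8.4 Proof of Theorem 3

Here constants depend only on $B$. The upper bound combines Lemma 5 with the usual Rademacher bound for convex hulls of ridge functions (Bartlett and Mendelson 2002).

We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). If $\varepsilon_i$ are independent random signs and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then for every bounded set $\mathcal T\subset R^N$,

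$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi(t_i)\Big|\Big\|_{L^2}\le2\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|\Big\|_{L^2}.$$

**A weighted empirical process.** Let $\mathcal F$ consist of all products (2), with any number of factors and $\|u_k\|\le B$. Let $\|f\|_\infty$ denote the maximum on the unit ball. For $j\ge0$, let $\mathcal F_j$ be the subclass with $e^{-j-1}<\|f\|_\infty\le e^{-j}$.

Write $\ell(s)=\log(1+e^s)$. Then $\ell'\le\ell$, so $\ell(s+a)\le e^a\ell(s)$ for $a\ge0$. Comparison with a maximizer of $f\in\mathcal F_j$ gives $\sum_k\ell(v_k+B)\le e^{2B}(j+1)$. For $|z|\le B$,

$$\ell(v+z)=\ell(v-B)+\ell'(v-B)(z+B)+\int_{-B}^B\ell''(v+s)(z-s)_+\,ds.$$

Hence $F=-\log f$ is a nonnegative mixture of the constant $1$ and the functions $(u'\mathbf x-s)_+$ with $\|u\|,|s|\le B$. Its total weight is at most $2e^{2B}(j+1)$.

On any $N$ points of the ball, contraction bounds the $L^2$ norm of the Rademacher supremum of these ridge functions by $4B\sqrt N$. The corresponding bound for the functions $F$ is $C(j+1)\sqrt N$. Since $f=\exp(-\max(F,j))$ is an $e^{-j}$-Lipschitz function of $F$, the bound for $\mathcal F_j$ is $Ce^{-j}(j+1)\sqrt N$. Summing over $j$, we obtain the bound $C\sqrt N$ for the class $\{f/\|f\|_\infty^{3/4}:f\in\mathcal F\}$.

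Let $P_n$ be the empirical measure. For a set $\mathcal A$ of labellings, define

$$Z_{\mathcal A}=\sup_{f\in\mathcal F}\frac{|(P_n-P)(\mathbf I[\mathbf y\in\mathcal A]f(\mathbf x))|}{\|f\|_\infty^{3/4}}.$$

Symmetrize, and apply the preceding bound to the examples with $\mathbf y^{(i)}\in\mathcal A$. This gives

$$EZ_{\mathcal A}^2\le CP(\mathbf y\in\mathcal A)/n. \tag{16}$$

**Least squares.** Choose $\hat P$ to minimize, up to $1/n$, the empirical mean of

$$\sum_{\mathbf y'}f_{\mathbf y'}(\mathbf x)^2-2f_{\mathbf y}(\mathbf x)$$

over all chains (1), with all orderings. Put $H=e^{9B^2/8}$, and note that $f^2\in\mathcal F$ whenever $f\in\mathcal F$. By Lemma 5 and the Schwarz inequality, the empirical and population means of this loss differ, uniformly over chains, by at most

$$HZ_{\{0,1\}^K}+2\sqrt H\Big(\sum_{\mathbf y}Z_{\{\mathbf y\}}^2\Big)^{1/2}.$$

By (16), this has expectation at most $C/\sqrt n$. The expected excess loss of $\hat P$ therefore satisfies

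$$E\sum_{\mathbf y}\big(\hat P(\mathbf y|\mathbf x)-P(\mathbf y|\mathbf x)\big)^2\le C/\sqrt n.$$

Part 1 follows from (3).

**Lower bound.** Let $D=\lceil\sqrt n\rceil$, and let $\mathbf x$ be uniform on the first $D$ coordinate vectors. Use a single nonconstant label, with zero intercept and slope $\delta\omega$, where $\delta=B/\sqrt D\le1$. The margin is $\tanh(\delta/2)\ge\delta/3$. Neighbouring hypotheses have divergence $\delta\tanh(\delta/2)/D\le1/(2n)$. Lemma 2 gives regret at least $\delta/12$. ∎

### 8.5 Auxiliary facts

**Lemma 1.** *Suppose that $\|u_k\|_1\le1/20$ in (2), and let $\mathbf x^{(0)}\in[-1,1]^p$. For $I\subset\{1,\dots,K\}$, put*

$$g_I(\mathbf z)=\prod_{k\in I}(1+e^{u_k'\mathbf z+v_k}),\qquad w(I)=\log g_I(\mathbf x^{(0)}).$$

*Let $\mathbb D_r=\{\mathbf z\in\mathbb C^p:\|\mathbf z\|_\infty\le r\}$.*

*(a) On $[-1,1]^p$ we have $\frac78w(I)\le\log g_I\le\frac98w(I)$.*

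*(b) On $\mathbb D_r$, $r\ge1$, we have $|g_I|\le\exp(w(I)e^{r/10})$ and $|g_{\{k\}}|\le\exp(w(\{k\})+r/10)$.*

*(c) On $\mathbb D_2$, the function $f_{\mathbf y}$ is analytic and bounded in modulus by $1$.*

*(d) If $g$ is analytic and $|g|\le H$ on $\mathbb D_r$, $r\ge2$, then its Taylor polynomial of total degree $m$ has error at most $Hr^{-m}$ on $[-1,1]^p$. Its coefficient vector has Euclidean norm at most $\max_{\mathbb D_1}|g|$.*

*Proof.* On $\mathbb D_r$ we have $|u_k'(\mathbf z-\mathbf x^{(0)})|\le r/10$. For $\theta\ge1$ and $s\ge0$, the number $1+\theta s$ is at most both $(1+s)^\theta$ and $\theta(1+s)$. This proves (b). Taking $r=1$, exchanging the roles of the two points, and using $e^{1/10}\le9/8$ proves (a).

On $\mathbb D_2$ we have $|{\rm Im}\,u_k'\mathbf z|\le1/10$. Each factor of $1/f_{\mathbf y}$ thus has real part at least $1$, which proves (c).

For (d), Cauchy's estimate for $s\mapsto g(s\mathbf x)$ bounds the homogeneous term of degree $j$ by $Hr^{-j}$. The bound on the coefficients follows from Parseval's identity. ∎

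The next lemma is a form of Assouad's lemma (see Tsybakov 2009).

**Lemma 2.** *Let $\mathbf x$ be uniform on $\mathbf x_1,\dots,\mathbf x_D$ under each $P_\omega$, $\omega\in\{-1,1\}^D$, and let $\mathbf y^{+1}\ne\mathbf y^{-1}$. Assume that:*

1. *$P_\omega(\mathbf y^{\omega_j}|\mathbf x_j)\ge P_\omega(\mathbf y|\mathbf x_j)+\Delta$ for all $\omega$, $j$ and $\mathbf y\ne\mathbf y^{\omega_j}$;*
2. *$KL(P_\omega,P_{\omega'})\le1/(2n)$ whenever $\omega$ and $\omega'$ differ in one coordinate.*

*Then the regret of every rule, averaged over $\omega$, is at least $\Delta/4$.*

*Proof.* Fix $j$ and pair the hypotheses that differ only in coordinate $j$. By Pinsker's inequality, the two laws of the sample are at total variation distance at most $1/2$. The two probabilities of missing the mode at $\mathbf x_j$ thus sum to at least $1/2$. Each miss costs at least $\Delta$. Average over the pairs and over $j$. ∎

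**Lemma 3.** *Let $B\le1$, and let the integer $m$ and the number $r$ exceed a constant depending on $p$ and $B$. Let $\chi(z)=\sum_j\kappa_jz^j$ on $[-1,1]$. Assume that:*

1. *$|\kappa_j|\le e^mr^{-j}$ for all $j$;*
2. *$|\kappa_j|\ge r^{-2m}$ for at least $m/4$ integers $j\in[m/2,m]$.*

*Let $\mathcal G=p^{-1/2}\{0,\frac1{3m},\dots,1\}^p$, and let $a_1,\dots,a_M$ be the points of $B\mathcal G$. Then there are $\mathbf x_1,\dots,\mathbf x_D\in\mathcal G$, with $cm^p\le D\le(m+1)^p$, such that every $\omega\in\{-1,1\}^D$ has a representation*

$$\omega_j=\sum_{l=1}^M\gamma_l^\omega\chi(a_l'\mathbf x_j)\quad(1\le j\le D),\qquad\|\gamma^\omega\|_1\le r^{3m}.$$

*Proof.* Consider a Lagrange basis polynomial for the nodes $0,1/k,\dots,1$. The coefficients of its numerator have $\ell_1$ norm at most $2^k$. Its denominator has absolute value $i!(k-i)!/k^k\ge(2e)^{-k}$. Taking tensor products and rescaling, we see that the Lagrange polynomials of $\mathcal G$ and $B\mathcal G$ have coefficient $\ell_1$ norm at most $C^m$. This has two consequences.

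First, a polynomial of degree at most $3m$ that is bounded by $1$ on $\mathcal G$ has coefficient $\ell_1$ norm at most $C^m$.

Second, for each multi-index $\alpha$ with $|\alpha|\le m$, there is $\mu^\alpha\in R^M$ such that

$$\|\mu^\alpha\|_1\le C^m,\qquad\sum_l\mu_l^\alpha a_l^\beta=\mathbf I[\beta=\alpha]\quad(|\beta|\le3m).$$

Indeed, take $\mu_l^\alpha$ to be the coefficient of $a^\alpha$ in the $l$-th Lagrange polynomial of $B\mathcal G$. Expanding $\chi$ and using assumption 1, we obtain on $\mathcal G$

$$\Big|\sum_l\mu_l^\alpha\chi(a_l'\mathbf x)-\kappa_{|\alpha|}\frac{|\alpha|!}{\alpha!}\mathbf x^\alpha\Big|\le C^mr^{-3m}. \tag{17}$$

Let $\mathcal V$ be the span of the monomials whose degrees satisfy assumption 2. Its dimension $D$ obeys the stated bounds, and restriction to $\mathcal G$ is injective on $\mathcal V$. Choose $\mathbf x_1,\dots,\mathbf x_D\in\mathcal G$ to maximize the absolute determinant of the evaluation matrix of these monomials. By Cramer's rule, there are $Q_j\in\mathcal V$ with $Q_j(\mathbf x_i)=\mathbf I[i=j]$ and $|Q_j|\le1$ on $\mathcal G$.

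Expand $Q_j$ in monomials, and apply (17) and assumption 2. We obtain $E_j\in R^M$ such that

$$\|E_j\|_1\le C^mr^{2m},\qquad\Big|\sum_l(E_j)_l\,\chi(a_l'\mathbf x_i)-\mathbf I[i=j]\Big|\le C^mr^{-m}.$$

Let $E$ have columns $E_j$, and let $V=(\chi(a_l'\mathbf x_i))_{i,l}$. For large $r$, the matrix $VE-I$ has norm at most $1/2$ on $\ell_\infty$. Then $\gamma^\omega=E(VE)^{-1}\omega$ satisfies $V\gamma^\omega=\omega$ and $\|\gamma^\omega\|_1\le2DC^mr^{2m}\le r^{3m}$. ∎

**Lemma 4.** *Let $s=\log(20(3m+1)^p)$. For large $m$, the function $\chi(z)=\sigma(z-s)$ satisfies the assumptions of Lemma 3 with $r=s/2$.*

*Proof.* On $|z|\le s/2$ we have $|e^{z-s}|\le e^{-1}$, and so $|\chi|\le1$. Cauchy's estimate gives assumption 1.

The partial fraction expansion of $\sigma(z)=\frac12+\frac12\tanh(z/2)$ gives

$$\kappa_j=-2\,{\rm Re}\sum_{l\ge0}z_l^{-j-1}\quad(j\ge1),\qquad z_l=s+i\pi(2l+1).$$

We have $|z_l|^2\ge|z_0|^2+4\pi^2l^2$. For $j\ge m/2$, Bernoulli's inequality therefore yields

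$$\sum_{l\ge1}\Big|\frac{z_0}{z_l}\Big|^{j+1}\le\sum_{l\ge1}\frac{|z_0|^2}{2\pi^2l^2(j+1)}=O(s^2/m)=o(1).$$

Thus, with $\vartheta=\arg z_0$,

$$\kappa_j=-2|z_0|^{-j-1}\big(\cos((j+1)\vartheta)+o(1)\big).$$

Since $\vartheta\to0$ and $m\vartheta\to\infty$, the proportion of $j\in[m/2,m]$ with $|\cos((j+1)\vartheta)|\ge1/2$ tends to $2/3$. For these $j$ we have $|\kappa_j|\ge\frac12(4r)^{-m-1}\ge r^{-2m}$. ∎

The last lemma uses the small-loss analysis of gradient descent (see Srebro et al. 2010), with the roles of features and parameters exchanged.

**Lemma 5.** *Every chain (1) satisfies*

$$\sum_{\mathbf y}\sup_{\|\mathbf x\|\le1}P(\mathbf y|\mathbf x)^{3/2}\le e^{9B^2/8}.$$

*Proof.* For a fixed $\mathbf y$, let $\ell_k(\mathbf x)=\log(1+e^{u_k'\mathbf x+v_k})$. These functions are convex on $R^p$, and $\|\nabla\ell_k\|^2\le B^2\ell_k$. Put $\eta=2/(3B^2)$, $\mathbf z_1=0$ and $\mathbf z_{k+1}=\mathbf z_k-\eta\nabla\ell_k(\mathbf z_k)$. For $\|\mathbf x\|\le1$, convexity and telescoping of $\|\mathbf z_k-\mathbf x\|^2$ give

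$$\sum_k\big(\ell_k(\mathbf z_k)-\ell_k(\mathbf x)\big)\le\frac1{2\eta}+\frac\eta2\sum_k\|\nabla\ell_k(\mathbf z_k)\|^2\le\frac{3B^2}4+\frac13\sum_k\ell_k(\mathbf z_k).$$

Hence $P(\mathbf y|\mathbf x)^{3/2}\le e^{9B^2/8}Q(\mathbf y)$, where $Q(\mathbf y)=\prod_ke^{-\ell_k(\mathbf z_k)}$. The point $\mathbf z_k$ depends only on the first $k-1$ labels in the chain. So $Q$ is a product of conditional probabilities, and it sums to one. ∎
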